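\documentclass{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\def\calA{{\mathcal A}}\def\calB{{\mathcal B}}\def\calI{{\mathcal I}}
\def\calK{{\mathcal K}}\def\calN{{\mathcal N}}\def\calO{{\mathcal O}}
\def\calV{{\mathcal V}}\def\calW{{\mathcal W}}\def\calM{{\mathcal M}}
\def\calE{{\mathcal E}}\def\calL{{\mathcal L}}\def\calD{{\mathcal D}}
\def\RR{{\mathbb R}}\def\eps{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\artanh}{artanh}

\title[Incomplete iteration for fractional powers]{Incomplete Iteration in Time Stepping for Fractional Powers of Elliptic Operators: The Exact Asymptotic Cost}
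\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the cost of solving $\calA^\alpha u=f$, $0<\alpha<1$, where $\calA$ is symmetric with spectrum in $[1,\kappa]$. The shifted systems of time stepping and rational methods are not solved exactly. They only have preconditioners, with conjugate gradient rate $q$. We count multiplications by $\calA$, in the linear span model and in the worst case over operators and preconditioners. We find the least cost of accuracy $\eps$, including its leading constant, whenever $\eps\to0$ and $\kappa/\log^2(1/\eps)\to\infty$. Without a bound on $\kappa$, it is asymptotic to
\[
\frac{\log^3(1/\eps)}{12\pi^2\alpha\log(1/q)} .
\]
The optimum is approached by a new scheme that sweeps repeatedly through a geometrically graded time mesh, with a bounded number of iterations per step. It costs half as much as its one-sweep version, which has the degree of the best rational approximation and solves each system to full accuracy. The matching lower bound allows any choice of meshes, initial guesses and tolerances.
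\end{abstract}

\maketitle

\section{Introduction}

\subsection{Motivation and problem formulation}
Finite element approximation of a fractional elliptic problem leads to the equation
\[
\calA^\alpha u=f,\qquad 0<\alpha<1,
\]
where $\calA$ is a symmetric positive definite operator on a finite dimensional real Euclidean space $V$; see \cite{BP}. We scale $\calA$ so that its spectrum lies in $[1,\kappa]$. The value $\kappa=\infty$ means that no upper bound is imposed. We set $\calB=\calA-\calI$, denote the tolerance by $\eps$, and write $L=\log(1/\eps)$.

Vabishchevich \cite{Vab} computes $u$ by following $(\calI+t\calB)^{-\alpha}f$ from $t=0$ to $t=1$. Duan, Lazarov and Pasciak \cite{DLP} take the time steps with diagonal Pad\'e approximants, on a mesh refined geometrically toward $t=0$. Duan \cite{Duan} showed that, if the order is raised, $O(L\log\kappa)$ solves suffice. Here a solve is the solution of a system
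\begin{equation}\label{solve}
(\calI+t\calB)x=g,\qquad 0\le t\le1 .
\end{equation}
Up to scaling, the same systems occur in sinc quadrature \cite{BP} and in the method of best uniform rational approximation \cite{HLMMP}. By Stahl's theorem \cite{Stahl}, the latter needs $(1+o(1))L^2/(4\pi^2\alpha)$ solves when $\kappa=\infty$. If solves are counted, it is therefore superior to Pad\'e time stepping.

Large systems \eqref{solve} are solved iteratively, however. We assume that there are symmetric preconditioners $P_t$, for example multigrid cycles \cite{OR}, with
\begin{equation}\label{prec}
K^{-1}(\calI+t\calB)^{-1}\le P_t\le(\calI+t\calB)^{-1},\qquad 0\le t\le1 ,
\end{equation}
for a fixed $K>1$. Then $\nu$ preconditioned Chebyshev or conjugate gradient iterations reduce the energy norm of the error by the factor $2q^\nu$, where
\[
q=\frac{\sqrt K-1}{\sqrt K+1}.
\]

\subsection{The idea of incomplete iteration}
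In a time stepping method, the earlier steps provide a good initial guess for the current one. For parabolic equations, this often allows a bounded number of iterations per step with no loss of order \cite{DDE,BPST}. A sum of independent solves has no such advantage. This suggests the following question.

\emph{When iterations are counted in place of solves, how much can time stepping gain over rational approximation, and what is the least possible cost?}

To make the question precise, we use the linear span model, which is customary in lower bounds for iterative methods; cf.\ \cite{NY}.

\begin{definition}\label{model}
A problem $(\calA,\{P_t\},f)$, of any finite dimension, is \emph{admissible} if the spectrum of $\calA$ lies in $[1,\kappa]$, if \eqref{prec} holds, and if $\|f\|=1$. A \emph{run of cost $n$} is a chain $\calK_0\subset\dots\subset\calK_n$ of the following kind. The space $\calK_0$ is the smallest one that contains $f$ and is invariant under all $P_t$. The space $\calK_i$ is the smallest such space that contains $\calK_{i-1}$ and $\calA x_i$, for some chosen $x_i\in\calK_{i-1}$. We denote by $\calN(\eps,\kappa)$ the least $n$ such that every admissible problem has a run with $\dist(\calA^{-\alpha}f,\calK_n)\le\eps$.
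\end{definition}

The choices may depend on the problem in any way. Thus the model includes adaptive meshes and orders, extrapolated initial guesses, variable tolerances and recycled Krylov spaces. Linear combinations and preconditioner applications are free, which strengthens the lower bound. Our scheme uses no more preconditioner applications than multiplications, and its coefficients depend only on $\alpha$, $K$, $\kappa$ and $\eps$.

Inner tolerances in Krylov methods have been studied in \cite{SS,KF,GS}, and preconditioning of matrix functions in \cite{FRST,RH}. Rational approximation with multigrid solves, as in \cite{HLMMV,HLMMP}, gives $\calN(\eps,\infty)=O(L^3)$. For lower bounds on the number of matrix-vector products without preconditioners, see \cite{NY,DEM}. We have found in the literature neither a lower bound for fractional powers under \eqref{prec} nor a scheme known to be optimal.

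\subsection{Our contributions}
For $\ell>0$ and $0<Y\le\infty$, let
\[
\Phi(\ell,Y)=\frac1{4\pi^2}\int_0^Y(\ell-\alpha y)_+^2\,dy
=\frac{\ell^3-(\ell-\alpha Y)_+^3}{12\pi^2\alpha}.
\]

\begin{theorem}\label{main}
Fix $\alpha\in(0,1)$ and $K>1$. Let $\eps\to0$, and let $\kappa=\kappa(\eps)\le\infty$ satisfy $\kappa/L^2\to\infty$. Then, with $Y=\log(\kappa/L^2)$,
\[
\calN(\eps,\kappa)=(1+o(1))\,\frac{\Phi(L,Y)}{\log(1/q)} .
\]
\end{theorem}

For $\kappa=\infty$, this says that the least worst-case error at cost $n$ is
\begin{equation}\label{cube}
\exp\Big(-(1+o(1))\big(12\pi^2\alpha\,n\log(1/q)\big)^{1/3}\Big).
\end{equation}
It is the counterpart, for preconditioned iterations, of the rate $e^{-2\pi\sqrt{\alpha n}}$ for exact solves. The hypothesis on $\kappa$ excludes the range $\kappa=O(L^2)$, in which polynomial approximation alone has cost $O(L^2)$. We shall repeatedly use
\begin{equation}\label{size}
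\frac{L^2Y_*}{12\pi^2}\le\Phi(L,Y)\le\frac{L^2Y_*}{4\pi^2},\qquad Y_*:=\min(Y,L/\alpha)\to\infty .
\end{equation}

The upper bound is Theorem~\ref{upper}. The scheme makes repeated sweeps through each interval of a geometric time mesh, using more steps in each sweep. Its error is controlled in a weak norm in time, which measures only the effect of a residual on the final result. In this norm the residual decays at the rate of Gaussian quadrature, and a suitable triangular form of the equations tolerates very inaccurate solves. With $M$ sweeps per interval the cost is about $1+1/M$ times the optimum (Remark~\ref{sweeps}).

The lower bound is Theorem~\ref{lower}. We construct a problem for which every run of cost $n$ yields a nilpotent operator on a space of dimension at most $n$. An accurate run forces this operator to have many approximate eigenvectors with eigenvalue $q$. A determinant then bounds $n$ from below.

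Several ingredients are borrowed. Triangular solution of the coupled equations is the idea of Bartels and Stewart \cite{BS}. Correction sweeps with inexact solves are used in spectral deferred correction \cite{DGR,WG}. The weak norm is modelled on the observability norm of model reduction \cite{Glover}. The operator in the lower bound is built from shifts on a full Fock space, as in \cite{Pop}, and Lemma~\ref{cauchy} is related to Widom's eigenvalue asymptotics for Hankel matrices \cite{Widom}.

\section{Rational Galerkin approximation in time}\label{sec2}

This section concerns scalar functions on $\Delta=[1,T]$, where $T>1$. The variable $s\in\Delta$ will be a rescaled reciprocal time. Let $w$ be a weight on $\Delta$ with $w\ge w_0>0$ and $\int_\Delta w\,ds\le w_1$. We write $(\cdot,\cdot)_w$ and $\|\cdot\|_w$ for the inner product and norm of $L^2(w\,ds)$. Constants $C$ depend only on $T$, $w_0$, $w_1$ and the integer $p$ introduced next.

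We use the following bound for Zolotarev's third problem \cite[Sections 3 and 4]{BT}. For every $p\ge2$ there is a real rational function $Z$ of degree $p-1$, with poles $\zeta_1,\dots,\zeta_{p-1}\in(-\infty,0)$, such that
\[
|Z|\le1\ \text{ on }\Delta,\qquad
|Z|\ge\rho_p:=\tfrac14\exp\Big(\frac{\pi^2(p-1)}{\log(16T)}\Big)\ \text{ on }[-\infty,0].
\]
Let $\varphi$ map $\overline{\mathbb C}\setminus\Delta$ conformally onto the exterior of the unit disk, with $\varphi(\infty)=\infty$ and $\varphi'(\infty)>0$. Set
\[
b=\varphi\prod_{i=1}^{p-1}\frac{\varphi(\zeta_i)\varphi-1}{\varphi-\varphi(\zeta_i)} .
\]
Then $|b|=1$ on $\Delta$ and $|b|>1$ elsewhere. The maximum principle for $Z/b$ gives $|b|\ge\rho_p$ on $[-\infty,0]$.

Take $p$ so large that $\rho_p>4$, and fix a regular value $\rho\in(\rho_p/2,\rho_p)$ of $|b|$. Then
\begin{equation}\label{prho}
\frac{p}{\log\rho}\to\frac{\log(16T)}{\pi^2}\qquad\text{as }p\to\infty .
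\end{equation}
The set $\calO=\{|b|<\rho\}$ is a bounded neighborhood of $\Delta$ with smooth boundary $\Gamma$. Its closure does not meet $(-\infty,0]$.

Let $\theta(s)=\prod_{i<p}(s-\zeta_i)$, and let $\mathbb P_k$ denote the real polynomials of degree at most $k$. Define
\[
\calW_m=\theta^{-m}\,\mathbb P_{pm}\quad(m\ge0),\qquad
\calV_m=\theta^{-m}\,\mathbb P_{pm-1}\quad(m\ge1).
\]
Then $\calW_{m-1}\subset\calV_m\subset\calW_m$ and $s\calV_m\subset\calW_m$. Let $\phi_m\in\calW_m$ be a unit vector orthogonal to $\calV_m$ in $L^2(w\,ds)$. Its numerator is an orthogonal polynomial of degree $pm$, so it has all its zeros in $\Delta$. The Galerkin approximation of multiplication by $s$ is
\[
G_m:\calV_m\to\calV_m,\qquad G_m\chi=s\chi-(s\chi,\phi_m)_w\,\phi_m .
\]
It is selfadjoint in $L^2(w\,ds)$, with spectrum in $\Delta$.

For real $\beta\in L^2(w\,ds)$ we introduce the weak norm
\[
|\beta|_*=\sup\Big\{\Big|\int_\Delta\beta h\,w\,ds\Big|:\ h\text{ holomorphic near }\overline\calO,\ \|h\|_{L^2(\Gamma)}\le1\Big\}.
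\]
It is dual to an inner product norm, so it also comes from an inner product. Cauchy's formula and the definition give
\begin{equation}\label{weak}
|\beta|_*\le C\|\beta\|_w,\qquad
\Big|\int_\Delta\beta w\,ds\Big|\le C|\beta|_*,\qquad
\Big|\frac{1+\lambda}{s+\lambda}\,\beta\Big|_*\le C|\beta|_*\quad(\lambda\ge0).
\end{equation}
For the last bound, note that $(1+\lambda)/(z+\lambda)$ is bounded on $\overline\calO$ uniformly in $\lambda\geq0$.

\begin{proposition}\label{p1}
The following estimates hold.
\begin{enumerate}
\item[(a)] $\|\beta\|_w\le C\rho^m|\beta|_*$ for $\beta\in\calW_m$.
\item[(b)] $|(\beta/\phi_m)(z)|\le C\rho^{i-m}\|\beta\|_w$ for $z\notin\calO$, $0\le i\le m$ and $\beta\in\calW_i\cap\calV_m$.
\item[(c)] $|\phi_m|_*\le C\rho^{-m}$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) The function $|\beta/b^m|^{1/2}$ is subharmonic in $\overline{\mathbb C}\setminus\Delta$, with boundary values $|\beta|^{1/2}$. Harmonic measure at a point of $\Gamma$ has density at most $C((s-1)(T-s))^{-1/2}$, which belongs to $L^{4/3}(\Delta)$. H\"older's inequality gives $|\beta|\le C\rho^m\|\beta\|_w$ on $\Gamma$. Now use $\|\beta\|_w^2\le|\beta|_*\|\beta\|_{L^2(\Gamma)}$.

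(b) Let $\chi=(G_m-z)^{-1}\beta$, so that $\|\chi\|_w\le C\|\beta\|_w$ and
\[
(s-z)\chi=\beta+(s\chi,\phi_m)_w\,\phi_m .
\]
Multiplying by $\theta^m$ and setting $s=z$, we find
\begin{equation}\label{galres}
(\beta/\phi_m)(z)=-(s\chi,\phi_m)_w,\qquad
\beta-(s-z)\chi=(\beta/\phi_m)(z)\,\phi_m .
\end{equation}
This proves the case $i=m$.

For $i<m$, put $k=m-1-i$ and $\psi=(b^k+b^{-k})/2$. The function $\psi$ is unchanged when $\varphi$ is replaced by $1/\varphi$. Hence it is rational, and inspection of its poles shows that $\psi\in\calW_k$. Moreover, $|\psi|\le1$ on $\Delta$ and $|\psi|\ge\rho^k/4$ outside $\calO$. Apply the case already proved to $\beta\psi\in\calW_{m-1}\subset\calV_m$.

(c) For $z\in\Gamma$, the real and imaginary parts of $s\mapsto(\phi_m(z)-\phi_m(s))/(z-s)$ belong to $\calV_m$. By orthogonality,
\[
\int_\Delta\frac{\phi_m(s)}{z-s}\,w\,ds=\frac1{\phi_m(z)}\int_\Delta\frac{\phi_m(s)^2}{z-s}\,w\,ds .
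\]
By (b) with $\beta=1$, this is at most $C\rho^{-m}$ in modulus. Multiply by $h(z)/(2\pi i)$ and integrate over $\Gamma$.
\end{proof}

The next proposition shows that the Galerkin method is stable in the weak norm, and that it gains two powers of $\rho$ for each unit increase of $m$.

\begin{proposition}\label{p2}
Let $\lambda\ge0$, $\beta\in\calV_m$ and $\chi=(G_m+\lambda)^{-1}\beta$. Then
\begin{equation}\label{stab}
(1+\lambda)|\chi|_*+|(s+\lambda)\chi|_*\le C|\beta|_* .
\end{equation}
If also $\beta\in\calW_i$ with $i\le m$, then
\begin{equation}\label{gain}
|\beta-(s+\lambda)\chi|_*\le C\rho^{-2(m-i)}|\beta|_* .
\end{equation}
\end{proposition}

\begin{proof}
By \eqref{galres} with $z=-\lambda$ and Proposition~\ref{p1}, the left side of \eqref{gain} is at most $C\rho^{i-m}\rho^i\rho^{-m}|\beta|_*$. The case $i=m$ bounds the second term in \eqref{stab}. The last inequality in \eqref{weak} then bounds the first.
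\end{proof}

\section{The time stepping scheme and its analysis}\label{sec3}

With $c_\alpha=\sin(\pi\alpha)/\pi$, we have the classical representation
\begin{equation}\label{bal}
\begin{aligned}
\calA^{-\alpha}f&=c_\alpha\int_0^1t^{\alpha-1}(1-t)^{-\alpha}(\calI+t\calB)^{-1}f\,dt\\
&=c_\alpha\int_1^\infty(s-1)^{-\alpha}(s+\calB)^{-1}f\,ds .
\end{aligned}
\end{equation}
The weight in the first integral is the one that underlies the Pad\'e approximants in \cite[Section 2]{DLP}. As in that paper, we divide $(0,1]$ geometrically, here into the intervals $[T^{-j-1},T^{-j}]$, $j\ge0$. The substitution $t=T^{-j}/s$ shows that the $j$th interval contributes $T^{-j\alpha}u_j$, where
\[
u_j=\int_\Delta(s+\calB_j)^{-1}f\,w_j\,ds,\qquad
\calB_j=T^{-j}\calB,\qquad w_j(s)=c_\alpha(s-T^{-j})^{-\alpha}.
\]
These weights satisfy the assumptions of Section~\ref{sec2} uniformly in $j$. Since $s+\calB_j=s(\calI+t\calB)$, the preconditioners \eqref{prec} apply to $s+\calB_j$.

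\subsection{Sweeps through one time interval}
Fix $j$ and take $w=w_j$. Since $G_m$ has real eigenvalues, Schur's theorem provides a basis $\beta_1,\dots,\beta_{pm}$ of $\calV_m$ which is \emph{orthonormal for the weak norm} and satisfies
\[
G_m\beta_i=s_i\beta_i+\sum_{l>i}a_{li}\beta_l,\qquad T\ge s_1\ge\dots\ge s_{pm}\ge1 .
\]
We suppress the dependence of these quantities on $m$. The algorithm has three positive integer parameters: the increment $d$, the number $M$ of sweeps, and the number $\nu$ of iterations per step. It updates a residual $F$, which is a $V$-valued function of $s$.

\begin{algorithm}\label{alg}\leavevmode
\begin{enumerate}
\item[(a)] Set $U=0$ and $F(s)=f$.
\item[(b)] For $m=d,2d,\dots,Md$:
\begin{enumerate}
\item[(i)] Write $F=\sum_{l=1}^{pm}\beta_lg_l$ with $g_l\in V$.
\item[(ii)] For $l=1,\dots,pm$, obtain $x_l$ by $\nu$ preconditioned Chebyshev iterations, started from zero, for
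\[
(s_l+\calB_j)x=g_l-\sum_{i<l}a_{li}x_i .
\]
\item[(iii)] Put $X=\sum_l\beta_lx_l$. Replace $U$ by $U+\int_\Delta Xw\,ds$, and replace $F$ by $F-(s+\calB_j)X$.
\end{enumerate}
\end{enumerate}
\end{algorithm}

At the start of sweep $m$ we have $F\in\calW_{m-d}\otimes V\subset\calV_m\otimes V$, so (i) makes sense. The times $T^{-j}/s_l$ increase during a sweep. Each step uses $\nu$ preconditioner applications and $\nu$ multiplications by $\calA$, including the one that produces $\calB_jx_l$. The cost is therefore
\begin{equation}\label{cost}
\nu\,p\,d\,M(M+1)/2 .
\end{equation}

\begin{lemma}\label{contr}
There is $C_0\ge2$, depending only on $\alpha$, $T$ and $p$, such that if $2q^\nu\le\rho^{-2d}\le1/C_0$, then Algorithm~\ref{alg} gives
\[
\|u_j-U\|\le C_0\,(C_0\rho^{-2d})^M\,\|f\| .
\]
\end{lemma}

\begin{proof}
Let $\{\psi_k,\lambda_k\}$ be orthonormal eigenpairs of $\calB_j$, and put $\|x\|_\pm=\|(\calI+\calB_j)^{\pm1/2}x\|$. For $F=\sum_kF_k(s)\psi_k$, define
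\[
|F|_\pm^2=\sum_k(1+\lambda_k)^{\pm1}|F_k|_*^2 .
\]
The choice of basis implies that $|\sum_l\beta_lx_l|_\pm^2=\sum_l\|x_l\|_\pm^2$.

Consider one sweep and set $\eta=\rho^{-2d}\le1/2$. Let $\xi_l$ be the defect of $x_l$ in the system of (ii), and let $\calD=\sum_l\beta_l\xi_l$. Then
\[
(G_m+\calB_j)X=F+\calD .
\]
In the energy norm of $s_l+\calB_j$, the error of $x_l$ is at most $\eta/(1-\eta)$ times the norm of $x_l$. Since $1\le s_l\le T$, it follows that $\|\xi_l\|_-\le2T\eta\|x_l\|_+$. We sum the squares over $l$ and apply \eqref{stab} in each eigenspace. This gives
\[
|\calD|_-\le2T\eta|X|_+\le C\eta\,(|F|_-+|\calD|_-).
\]
If $C_0$ is large enough, the last term can be absorbed, so that $|\calD|_-\le C\eta|F|_-$.

The new residual is
\[
\big[F-(s+\calB_j)(G_m+\calB_j)^{-1}F\big]-(s+\calB_j)(G_m+\calB_j)^{-1}\calD .
\]
Apply \eqref{gain} to the first term and \eqref{stab} to the second. We see that a sweep multiplies $|F|_-$ by at most $C\rho^{-2d}$. Initially $|F|_-\le C\|f\|$. Throughout the algorithm,
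\[
u_j-U=\int_\Delta(s+\calB_j)^{-1}F\,w\,ds ,
\]
and \eqref{weak} bounds the norm of this vector by $C|F|_-$.
\end{proof}

\subsection{The scheme on the geometrically refined mesh}

\begin{theorem}\label{upper}
Assume the hypotheses of Theorem~\ref{main}, and let $\delta>0$. There are $T$, $p$, $d$ and $\nu$, depending only on $\alpha$, $K$ and $\delta$, with the following property. For small $\eps$, a scheme consisting of Algorithm~\ref{alg} on finitely many intervals and one polynomial in $\calA$ has error at most $\eps$ for every admissible problem. Its cost is at most
\[
(1+\delta)\,\Phi(L,Y)/\log(1/q).
\]
\end{theorem}

\begin{proof}
Let $\nu$ be the least integer with $2q^\nu\le\rho^{-2d}$, and put $\vartheta=2d\log\rho-\log C_0$. We take $d$ so large that $\vartheta>0$. By Lemma~\ref{contr}, the error $e^{-\ell}$, $\ell\ge0$, is reached with $M\le\ell/\vartheta+O(1)$. By \eqref{cost}, the cost is then at most $\Upsilon\ell^2+O(\ell+1)$, where $\Upsilon=\nu pd/(2\vartheta^2)$. We have
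\[
\lim_{d\to\infty}\Upsilon=\frac{p}{4\log\rho\,\log(1/q)} .
\]
In view of \eqref{prho}, we can choose first $T$, then $p$, and then $d$, so that
\begin{equation}\label{ups}
\frac{4\pi^2\Upsilon}{\log T}\le\frac{1+\delta/2}{\log(1/q)} .
\end{equation}

Put $J=\lceil Y_*/\log T\rceil$. For $0\le j<J$, compute $u_j$ with error $e^{-\ell_j}$, where
\[
\ell_j=L+\log J-j\alpha\log T\ge0 .
\]
These intervals contribute an error of at most $\sum_jT^{-j\alpha}e^{-\ell_j}=\eps$. Comparison of a sum with an integral shows that they cost at most
\[
\frac{4\pi^2\Upsilon}{\log T}\,\Phi(L,Y)+O(L^2+LY_*\log L).
\]

It remains to treat the range $s\ge s_*:=T^J\geq e^{Y_*}$ in the second integral of \eqref{bal}. If $Y\ge L/\alpha$, this part has norm at most $Cs_*^{-\alpha}\le C\eps$, and we omit it.

Otherwise $s_*\ge\kappa/L^2$. For each $s\ge s_*$, let $\mathsf r_s$ be the Chebyshev polynomial for $[0,\kappa]$ of degree $k=\lceil L\sqrt{1+L^2}\,\rceil$, normalized by $\mathsf r_s(-s)=1$. On $[0,\kappa]$ it satisfies
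\[
|\mathsf r_s|\le2\exp\big(-2k/\sqrt{1+\kappa/s}\,\big)\le2\eps^2 .
\]
Replace $(s+\calB)^{-1}$ by $(s+\calB)^{-1}(\calI-\mathsf r_s(\calB))$ and integrate in $s$. The result is one polynomial in $\calB$, of degree $O(L^2)$, and its error is at most $2\eps^2$.

By \eqref{size}, all the $O$-terms are $o(\Phi(L,Y))$. The total error is at most $C\eps$. Replacing $\eps$ by $\eps/C$ changes $\Phi(L,Y)$ by a factor $1+o(1)$, so \eqref{ups} completes the proof.
\end{proof}

\begin{remark}\label{sweeps}
Since $C_0$ does not depend on $d$, we may instead fix $M$ and take
\[
d=\Big\lceil\frac{\ell+(M+1)\log C_0}{2M\log\rho}\Big\rceil ,
\]
with $\nu$ as before. Then \eqref{cost} equals
\[
\Big(1+\frac1M\Big)\frac{p\,\ell^2}{4\log\rho\,\log(1/q)}+O(\ell+1).
\]
The total cost is thus arbitrarily close to $1+1/M$ times the optimum. In this version, the number of vector updates is also $O(\Phi(L,Y))$.

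For $M=1$, each system is solved to the full accuracy required on its interval. The number of solves is $\sum_j(p\ell_j/(2\log\rho)+O(1))$. For $\kappa=\infty$ and large $T$ and $p$, this is within any factor $1+\delta$ of Stahl's degree $L^2/(4\pi^2\alpha)$. So this way of using a nearly best rational approximation costs twice the optimum.
\end{remark}

\section{A lower bound for all schemes}\label{sec4}

In this section, $C$ and $c$ denote positive constants that depend only on $\alpha$ and $K$.

\subsection{Two determinant estimates}

\begin{lemma}\label{nil}
Let $R$ be an operator on a real Hilbert space $H$, with $\|R\|\le\varrho$ and $\varrho\ge1$. Let $Q$ be an invariant subspace of dimension at most $n$ on which $R$ is nilpotent, and let $\Pi_Q$ be the orthogonal projection onto $Q$. Suppose that a linear map $Z:\RR^k\to H$ satisfies
\[
\|Z-\Pi_QZ\|\le\eta,\qquad\|(q-R)Z\|\le\eta .
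\]
Then its singular values $\sigma_1\ge\dots\ge\sigma_k$ satisfy
\[
\sigma_1\cdots\sigma_k\le(\varrho/q)^n\,\big(6\eta/(1-q)\big)^k .
\]
\end{lemma}

\begin{proof}
On $Q$, define $W=\varrho\,(\varrho^2-qR)^{-1}(q-R)$. The identity
\[
\|(\varrho^2-qR)x\|^2-\varrho^2\|(q-R)x\|^2=(\varrho^2-q^2)(\varrho^2\|x\|^2-\|Rx\|^2)
\]
shows that $W$ is a contraction. Since $R$ is nilpotent on $Q$, we have $\det W=(q/\varrho)^{\dim Q}$. Consequently $W$ multiplies volumes, in every subspace of $Q$, by at least $(q/\varrho)^n$.

For $\hat Z=\Pi_QZ$ we have
\[
\|W\hat Z\|\le\frac{1+q+\varrho}{\varrho-q}\,\eta\le\eta_1:=\frac{3\eta}{1-q}.
\]
Let $k'$ be the number of $\sigma_i$ that exceed $2\eta_1$. For $i\le k'$, the $i$th singular value of $\hat Z$ is at least $\sigma_i/2$. Restricting $\hat Z$ to the span of its first $k'$ right singular vectors gives
\[
(q/\varrho)^n\prod_{i\le k'}(\sigma_i/2)\le\eta_1^{k'} .
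\]
The remaining $\sigma_i$ are at most $2\eta_1$.
\end{proof}

\begin{lemma}\label{cauchy}
Let $\ell$ be large and $1\le Y_1\le\ell/\alpha$. There are $k\le\ell Y_1$ distinct points $a_i\in[1,e^{Y_1}]$ such that the matrix
\[
\calL_{ij}=\int_1^{e^{Y_1}}\frac{\sqrt{a_ia_j}}{(\omega+a_i)(\omega+a_j)}\,\omega^{-\alpha}\,d\omega
\]
satisfies $\log\det(e^\ell\calL)\ge\Phi(\ell,Y_1)-C\ell Y_1\log\ell$.
\end{lemma}

\begin{proof}
Let $\mathfrak n(y)=(\ell-\alpha y)/(2\pi^2)$ and $k=\lfloor\int_0^{Y_1}\mathfrak n\,dy\rfloor$. Define $y_1,\dots,y_{k+1}\in[0,Y_1]$ by $\int_0^{y_i}\mathfrak n\,dy=i-1$, and put $a_i=e^{y_i}$. Since $\mathfrak n$ decreases,
\begin{equation}\label{gaps}
y_{i+m}-y_i\ge m/\mathfrak n(y_i).
\end{equation}
With $\psi(x)=1/(2\cosh(x/2))$, the substitution $\omega=e^x$ gives
\[
\calL_{ij}=\int_0^{Y_1}\psi(x-y_i)\psi(x-y_j)e^{-\alpha x}\,dx .
\]
Put $x_0=1/(k+\ell)$, and keep only the disjoint intervals $[y_m,y_m+x_0]$, $m\le k$. In the order of symmetric matrices,
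\[
\calL\ge\int_0^{x_0}\Psi(x)^T\operatorname{diag}\big(e^{-\alpha(y_m+x)}\big)\Psi(x)\,dx,
\qquad\Psi(x)_{mi}=\psi(y_m+x-y_i).
\]
For $0\le x\le x_0$, Cauchy's determinant formula gives
\[
\begin{aligned}
\det\Psi(x)&=\psi(x)^k\prod_{i<m}\frac{\sinh^2\frac{y_m-y_i}2}{\cosh^2\frac{y_m-y_i}2+\sinh^2\frac x2}\\
&\ge2^{-k}\Big(\cosh\frac x2\Big)^{-k^2}\prod_{i<m}\tanh^2\frac{y_m-y_i}2 .
\end{aligned}
\]
Here $(\cosh(x/2))^{k^2}\le e^{1/8}$. Also, by \eqref{gaps},
\[
\sum_{m>i}\log\coth\frac{y_m-y_i}2\le\mathfrak n(y_i)\int_0^\infty\log\coth\frac x2\,dx=\frac{\pi^2}4\,\mathfrak n(y_i).
\]
The concavity of $\log\det$ now yields
\[
\begin{aligned}
\log\det(e^\ell\calL)&\ge\sum_{i=1}^k\big(\ell-\alpha y_i-\pi^2\mathfrak n(y_i)\big)-Ck\log\ell\\
&=\pi^2\sum_{i=1}^k\mathfrak n(y_i)-Ck\log\ell .
\end{aligned}
\]
Finally, $\sum_i\mathfrak n(y_i)\ge\int_0^{y_{k+1}}\mathfrak n^2\,dy\ge\int_0^{Y_1}\mathfrak n^2\,dy-\mathfrak n(0)$, and $\pi^2\int_0^{Y_1}\mathfrak n^2\,dy=\Phi(\ell,Y_1)$.
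\end{proof}

\subsection{The model operator}
Let $\kappa<\infty$, and let $\Lambda\subset[1,\kappa/K]$ be a finite set. Put
\[
E=\RR^\Lambda,\qquad H=\bigoplus_{m\ge1}E^{\otimes m}.
\]
The nonempty words in the alphabet $\Lambda$ form an orthonormal basis of $H$. Let $D$ multiply each word by its first letter. For $h\in E$, define $S_h$ by
\[
S_hE=0,\qquad S_h(g\otimes x)=(h,g)\,x\quad(g\in E,\ x\in H).
\]
Then $\|S_h\|=\|h\|$ and $S_h^*x=h\otimes x$. Fix a unit vector $v\in E$ with positive entries, and write $S=S_v$. Define
\[
\begin{aligned}
\calA&=(1-q)^{-2}D^{1/2}(1+q^2-qS-qS^*)D^{1/2},\\
P_t&=K^{-1}\big((1-t)\calI+tD\big)^{-1}.
\end{aligned}
\]
Since $\|S\|=1$ and $K=(1+q)^2/(1-q)^2$, we have $D\le\calA\le KD$. Hence the spectrum of $\calA$ lies in $[1,\kappa]$, and \eqref{prec} holds. The datum $f$ will be a unit vector in $E$, and we put $u=\calA^{-\alpha}f$.

\begin{lemma}\label{runs}
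Let $n=\calN(\eps,\kappa)$. There is a subspace $Q\subset H$ of dimension at most $n$, consisting of combinations of words of length at most $n$, such that for all $h\in E$
\[
S_hQ\subset Q,\qquad\dist(S_hu,Q)\le2\eps\|h\| .
\]
\end{lemma}

\begin{proof}
Let $H_m$ be the span of the words of length at most $m$, and let $\calA_m$ be the compression of $\calA$ to $H_m$. With the restrictions of the $P_t$, it defines an admissible problem. We have $\calA_m^if=\calA^if$ for $i<m$. By polynomial approximation on $[1,\kappa]$, it follows that $\calA_m^{-\alpha}f\to u$.

Choose $m>n$ with $\|\calA_m^{-\alpha}f-u\|\le\eps$, and take a run of cost $n$ and error at most $\eps$ for $\calA_m$. By induction, $\calK_i\subset H_{i+1}$. Therefore $\calA_mx_i=\calA x_i$ for all $i\le n$, and $\dist(u,\calK_n)\le2\eps$.

Put $Q_0=\{0\}$ and
\[
Q_i=\operatorname{span}\{D^{1/2}x_1,\dots,D^{1/2}x_i\},\qquad\calE_i=E\oplus(E\otimes Q_i).
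\]
The spaces $\calE_i$ increase, and they are invariant under all functions of $D$. Moreover, $S_h\calE_i\subset Q_i$ and $S^*Q_i\subset\calE_i$. Clearly $\calK_0\subset\calE_0$.

Suppose that $\calK_{i-1}\subset\calE_{i-1}$ and $Q_{i-1}\subset\calE_{i-1}$. Then $D^{1/2}x_i\in\calE_{i-1}$, so $Q_i\subset\calE_{i-1}\subset\calE_i$. The formula for $\calA$ gives $\calA x_i\in\calE_i$, and hence $\calK_i\subset\calE_i$. By induction, $\calK_n\subset\calE_n$ and $Q_n\subset\calE_n$. Take $Q=Q_n$.
\end{proof}

We next compute $u$. For $\omega\ge0$, let
\[
g(\omega)=\sum_{\lambda\in\Lambda}v_\lambda^2\,\frac{\lambda}{\omega+\lambda}\in(0,1].
\]
The function $\gamma\mapsto\gamma(1+q^2-q\gamma)$ has positive derivative on $[0,q]$ and maps this interval onto itself. We can therefore define $\gamma=\gamma(\omega)\in(0,q]$ and $\tau=\tau(\omega)$ by
\[
\tau=1+q^2-q\gamma,\qquad\gamma\tau=qg .
\]
Then $\tau$ is smooth and increasing, $1\le\tau\le2$, and
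\begin{equation}\label{gam}
(q-\gamma)(1-q\gamma)=q(1-g).
\end{equation}
Define $r,y_0\in E$ and $y\in H$, all depending on $\omega$, by
\[
r_\lambda=\frac{q\,v_\lambda\lambda}{\tau(\omega+\lambda)},\qquad
(y_0)_\lambda=\frac{f_\lambda\sqrt\lambda}{\tau(\omega+\lambda)},\qquad
y=\sum_{m\ge0}r^{\otimes m}\otimes y_0 .
\]
In these formulas, $\tau$ multiplies $\omega+\lambda$. The series converges because $\|r\|\le q$. Since $y=y_0+r\otimes y$ and $(v,r)=\gamma$,
\begin{equation}\label{eig}
S_hy=(h,r)\,y,\qquad Sy=\gamma y .
\end{equation}
With $s=\omega\tau$, it follows that
\[
(sD^{-1}+1+q^2-qS-qS^*)y=\tau(\omega D^{-1}+1)(y_0+r\otimes y)-q\,v\otimes y=D^{-1/2}f .
\]
Thus $(s+(1-q)^2\calA)^{-1}f=D^{-1/2}y$. From $\lambda^{-\alpha}=c_\alpha\int_0^\infty s^{-\alpha}(s+\lambda)^{-1}ds$, we obtain
\begin{equation}\label{uint}
u=\int_0^\infty D^{-1/2}y\,d\mu(\omega),\qquad
d\mu=(1-q)^{2\alpha}c_\alpha\,s^{-\alpha}\,ds\ge c\,\omega^{-\alpha}\,d\omega .
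\end{equation}
The inequality uses $s\le2\omega$ and $ds/d\omega\ge1$.

For $\lambda\ge1$ we have $\sqrt\lambda/(\omega+\lambda)\le\min(1,\omega^{-1/2})$. Hence, for every $a\in\Lambda$,
\begin{equation}\label{abs}
\int_0^\infty\frac{\sqrt a}{\tau(\omega+a)}\,\|y\|\,d\mu\le C\int_0^\infty\min(1,\omega^{-1})\,d\mu\le C .
\end{equation}

Finally, for $h\in E$, let $h/v$ denote the entrywise quotient and put
\[
\calM_h=q^{-1}S_{h/v}(1+q^2-qS).
\]
This operator shortens words and leaves the space $Q$ of Lemma~\ref{runs} invariant. By \eqref{eig},
\begin{equation}\label{mult}
\calM_hy=\Big(\sum_{\lambda\in\Lambda}h_\lambda\frac\lambda{\omega+\lambda}\Big)y,\qquad
\|\calM_h\|\le3q^{-1}\|h/v\| .
\end{equation}

\subsection{The estimate of the cost}

\begin{theorem}\label{lower}
Under the hypotheses of Theorem~\ref{main},
\[
\calN(\eps,\kappa)\ge(1-o(1))\,\Phi(L,Y)/\log(1/q).
\]
\end{theorem}

\begin{proof}
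Decreasing $\kappa$ does not increase $\calN$, and $\Phi(L,Y)=\Phi(L,Y_*)$. So we may assume that $Y\le L/\alpha$. Fix $\delta\in(0,1/6)$. We write $C_\delta$ for constants that may also depend on $\delta$. Put
\[
N=\lceil\delta L\rceil,\qquad J=\lceil4e^{1/\delta}L\rceil,\qquad
\Xi=J^2/\delta,\qquad\sigma=\frac{\kappa}{K\Xi},\qquad\ell=(1-3\delta)L .
\]
Then $|\log\sigma-Y|\le C_\delta$. In particular $\sigma\to\infty$.

\emph{Step 1: the alphabet.} Consider the $m+1$ Chebyshev extreme points of an interval $[\xi,\Xi'\xi]$, where $\xi>0$, and let $l_i$ be their Lagrange basis polynomials. The signs of the numbers $l_i(0)$ alternate. Interpolating the Chebyshev polynomial therefore gives
\begin{equation}\label{lag}
\sum_i|l_i(0)|=\cosh\big(2m\artanh(1/\sqrt{\Xi'})\big).
\end{equation}

Let $\Lambda_1$ consist of the $N+1$ Chebyshev extreme points of $[\sigma,2\sigma]$. Let $\Lambda_2$ consist of the reciprocals of the $J+1$ Chebyshev extreme points of $[1/(\Xi\sigma),1/\sigma]$. Expansion in partial fractions gives
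\[
\begin{aligned}
\chi(\omega)&:=\prod_{\lambda\in\Lambda_1}\frac\lambda{\omega+\lambda}=\sum_{\lambda\in\Lambda_1}b_\lambda\frac\lambda{\omega+\lambda},\\
\Pi(\omega)&:=\prod_{\lambda\in\Lambda_2}\frac\omega{\omega+\lambda}=1-\sum_{\lambda\in\Lambda_2}c_\lambda\frac\lambda{\omega+\lambda}.
\end{aligned}
\]
Here $b_\lambda$ and $c_\lambda$ are the numbers $l_i(0)$ for the two sets of Chebyshev points. By \eqref{lag} and the convexity of $\artanh$ on $[0,1)$,
\[
\sum|b_\lambda|\le6^N,\qquad\sum c_\lambda=1,\qquad
\Theta:=\sum|c_\lambda|\le\frac{1+\delta}{1-\delta}.
\]
For $\omega\ge2\sigma e^{1/\delta}$ we have $\chi\le(1+\omega/(2\sigma))^{-N}\le\eps$. For smaller $\omega$ we have $\Pi\le(1+e^{-1/\delta}/2)^{-J}\le\eps$. Both functions lie between $0$ and $1$, so
\begin{equation}\label{damp}
\chi\,\Pi\le\eps\ \text{ on }[0,\infty),\qquad\chi\ge2^{-N-1}\ \text{ on }[0,\sigma].
\end{equation}

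Let $a_1,\dots,a_k$ be given by Lemma~\ref{cauchy} with $Y_1=\min(\log\sigma,\ell/\alpha)$. We take
\[
\Lambda=\Lambda_1\cup\Lambda_2\cup\{a_1,\dots,a_k\}\subset[1,\kappa/K].
\]
Then $k\le|\Lambda|\le C_\delta L^2$. Extend $b_\lambda$ and $c_\lambda$ by zero to $\Lambda$, and put
\[
v_\lambda^2=(1-\delta)\frac{|c_\lambda|}\Theta+\frac\delta{|\Lambda|}.
\]
Let $f$ have the entry $k^{-1/2}$ at each $a_i$, and zero elsewhere. Let $n$ and $Q$ be as in Lemma~\ref{runs}.

\emph{Step 2: a nilpotent operator.} Put $h_\lambda=c_\lambda-v_\lambda^2$. Then
\[
\|h/v\|^2=\sum_\lambda\frac{c_\lambda^2}{v_\lambda^2}-1\le\frac{\Theta^2}{1-\delta}-1\le9\delta .
\]
By \eqref{mult}, the operator
\[
R=S+q\,\calM_h(\calI-qS)^{-1}
\]
satisfies $\|R\|\le\varrho:=1+9\sqrt\delta/(1-q)$. On $Q$, the Neumann series for $(\calI-qS)^{-1}$ terminates. Thus $R$ maps $Q$ into itself and shortens words, so it is nilpotent on $Q$.

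By \eqref{mult} again, $\calM_hy=(1-g-\Pi)y$. Together with \eqref{gam} and \eqref{eig}, this gives
\begin{equation}\label{near}
(q-R)y=\frac{q\,\Pi}{1-q\gamma}\,y .
\end{equation}

\emph{Step 3: approximate eigenvectors.} Let $S_{(a)}$ be the operator $S_h$ for the coordinate vector of the letter $a$. Then $S_{(a)}D^{-1/2}y=a^{-1/2}r_a\,y$. Writing $b=(b_\lambda)\in E$, we obtain from \eqref{uint} and \eqref{mult} that
\[
z_i:=\frac1{q\,v_{a_i}}\,\calM_b\,S_{(a_i)}u=\int_0^\infty\frac{\sqrt{a_i}}{\tau(\omega+a_i)}\,\chi\,y\,d\mu .
\]
Since $v_\lambda^{-1}\le C_\delta L$, Lemma~\ref{runs} and \eqref{mult} give
\[
\dist(z_i,Q)\le C_\delta L^26^N\eps .
\]
By \eqref{near}, \eqref{damp} and \eqref{abs}, we also have $\|(q-R)z_i\|\le C\eps$. Hence the map $Z$ with columns $z_1,\dots,z_k$ satisfies the hypotheses of Lemma~\ref{nil} with $\eta=C_\delta L^36^N\eps$.

\emph{Step 4: their volume.} The coefficient of the one-letter word $a_j$ in $z_i$ is
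\[
k^{-1/2}\int_0^\infty\frac{\sqrt{a_ia_j}}{(\omega+a_i)(\omega+a_j)}\,\frac{\chi}{\tau^2}\,d\mu .
\]
These coefficients form a Gram matrix. By \eqref{uint} and \eqref{damp}, it is bounded below by $c\,k^{-1/2}2^{-N}\calL$ in the order of symmetric matrices. Orthogonal projection does not increase singular values, so
\[
\sigma_1(Z)\cdots\sigma_k(Z)\ge\big(c\,k^{-1/2}2^{-N}\big)^k\det\calL .
\]
Combining this with Lemma~\ref{nil}, we get
\[
(\varrho/q)^n\ge\big(C_\delta L^4\,12^N\eps\big)^{-k}\det\calL .
\]
Since $\log12<3$, we have $C_\delta L^412^N\eps\le e^{-\ell}$ for small $\eps$. Lemma~\ref{cauchy} now gives
\[
n\log(\varrho/q)\ge\Phi(\ell,\log\sigma)-C\,LY\log L .
\]
Recall that $L-\ell=3\delta L$ and $|\log\sigma-Y|\le C_\delta$. By the definition of $\Phi$ and \eqref{size}, the right side is at least $(1-C\delta-o(1))\Phi(L,Y)$. Let first $\eps\to0$ and then $\delta\to0$, so that $\varrho\to1$.
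\end{proof}

Theorems~\ref{upper} and~\ref{lower} together prove Theorem~\ref{main}.

\begin{remark}
The proof of Lemma~\ref{runs} uses only that the preconditioners are functions of $D$. The lower bound therefore persists if one is given a spectrally equivalent operator, $D\le\calA\le KD$, and may apply every function of $D$ exactly and at no cost.
\end{remark}

\section{Finite element approximation of fractional powers}

For a second order elliptic operator on a quasi-uniform mesh of size $h$, one may take $\kappa=Ch^{-2}$. The algebraic tolerance is usually a power of $h$, chosen to match the discretization error \cite{BP,DLP}.

\begin{corollary}\label{fem}
Fix $\alpha\in(0,1)$, $K>1$ and $r>0$. Let $\kappa=Ch^{-2}$ and $\eps=h^r$. Then, as $h\to0$,
\[
\calN(\eps,\kappa)=(1+o(1))\,\frac{r^3-(r-2\alpha)_+^3}{12\pi^2\alpha\log(1/q)}\,\log^3(1/h).
\]
In particular, suppose that a scheme in the sense of Definition~\ref{model} reaches accuracy $h^r$ for all admissible problems, and that its cost is spent on $O(\log^2(1/h))$ inexact solves. Then, in the worst case, it uses on average at least $c\log(1/h)$ iterations per solve, for some $c>0$ independent of $h$.
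\end{corollary}

\begin{proof}
Here $L=r\log(1/h)$ and $Y=(2+o(1))\log(1/h)$. Apply Theorem~\ref{main}, and divide by the number of solves for the last statement.
\end{proof}

The last statement covers the high order Pad\'e time stepping of \cite{Duan}, sinc quadrature and best rational approximation. For these methods, no choice of initial guesses can lower the order of the worst-case iteration count. Theorem~\ref{upper} achieves a bounded number of iterations per step by taking of the order of $\log^3(1/h)$ steps.

The upper bound holds for each finite element operator whose preconditioners satisfy \eqref{prec}. The lower bound is a worst case over all admissible problems, and our model operator is not a finite element matrix. It does not restrict methods that use additional structure, such as smoothness of $f$ together with a hierarchy of spatial meshes \cite{BMN}.

\section{Conclusions}

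When the shifted systems are available only through preconditioners, the optimal mesh independent rate in the linear span model is the cube-root exponential rate \eqref{cube}. Repeated sweeps with incomplete iteration attain it, and they halve the cost of a single sweep with accurate solves. No further gain is possible in the leading term.

Our results are asymptotic and assume exact arithmetic. We have not tested the scheme numerically, and its lower order terms may matter at practical tolerances. The leading constant in the range where $\kappa$ is comparable to $\log^2(1/\eps)$ remains open.

\end{document}
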